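# The Price of Static Slicing for Service Guarantees in Multi-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the throughput that a wireless network loses by meeting hard deadlines with static slices. We use the model of Jones and Modiano: traffic is fluid and has constant rate, routes are fixed, and each flow owns a fixed share of every link on its route, which no other flow may borrow. The benchmark is the same network with shares that may change from slot to slot. If at most $k$ flows use each link, equal slices lose at most a factor of $k$. We prove that in the worst case no choice of slices and schedule does better. This holds under $\phi$-hop interference for every fixed $\phi\ge1$, even when deadlines are relaxed by any constant factor $\beta$. Under primary interference and maximum degree $\Delta$, the loss is at most $8$ when $\beta\ge8\Delta$, while for fixed $\beta\ge2$ and fixed $\Delta\ge4000\beta$ its worst case over $N$-node networks is $\Theta(N)$. Finally, a polynomial loss persists in directed networks where every flow has only one possible route.

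## I. Introduction

Applications such as real-time control require a guaranteed rate and a hard end-to-end deadline. Jones and Modiano [1] provide these guarantees in multi-hop wireless networks through slicing. Each flow reserves a fixed width on every link of its route, and an active link serves all of its slices at once. The queues of different flows then decouple, and only the widths and the link schedule remain to be chosen.

One might expect these reservations to cost nothing. Arrivals are deterministic, so there is no statistical multiplexing gain to give up. Widths proportional to the rates are indeed optimal if there is no interference, or if there are no deadlines. We show that when both are present, slicing can be as costly as the trivial bound allows.

To see the difficulty, consider a link into a node $v$, used by $k$ flows that leave $v$ on $k$ different links. Without slicing, the link can carry a full batch of one flow, which $v$ forwards in the next slot. With equal slices, a full transmission holds a small piece of every flow, and $v$ needs $k$ slots to forward the pieces. Either most of the data waits or most of the slices travel empty. A flow waits only once to assemble a batch at its source, but it can meet such a node at every hop.

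The efficiency of static slicing has been studied for variable demand. Caballero et al. [4] and Zheng et al. [5] compare it with dynamic sharing among tenants, and Nikolaidis et al. [6] study the tradeoff between isolation and multiplexing. The gains there come from load that varies in time or space, whereas our load is constant and known in advance.

A related gap is known in wired networks. The delay guarantee of packetized fair queueing grows as the product of route length and inverse rate [7]. Andrews et al. [8], building on Leighton, Maggs and Rao [9], reduce the product to a sum by coordinating the links. That gap comes from indivisible packets, and it vanishes for the fluid traffic considered here.

The closest work is [1] and its successors [2], [3]. In [1], delay is bounded by the sum of the inter-scheduling times along a route, and almost-regular schedules are designed for this bound. The extension [2] treats general interference through pinwheel scheduling, and [3] treats backhaul networks. All three optimize within the class of sliced policies. To our knowledge, no lower bound on the cost of that restriction was known.

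We borrow three techniques. Counting timing patterns against a random choice of routes follows Rothvoß's lower bound for packet routing [10]. The network with unique routes adapts a construction of Hesse [11]. Greedy scheduling with power-of-two periods is standard; see, e.g., [12]. Our contributions are the following.

- In Section III, we give simple upper bounds on the price of slicing in terms of the number $k$ of flows per link, the degree $\Delta$, and the number $N$ of nodes.
- In Section IV, we show that the worst-case price is exactly $k$, for every fixed $\phi\ge1$ and every constant relaxation of the deadlines. Networks with bounded degree and $O(k)$ nodes come within any fixed factor $1+\epsilon$ of this price.
- In Section V, under primary interference, we show that relaxing deadlines by a factor $\Theta(\Delta)$ is necessary and sufficient to make the worst-case price independent of $N$. On our examples, the delay bound of [1] is optimal among sliced policies up to a constant. We also show that the choice of routes cannot always remove the loss.

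## II. Preliminaries

### A. System Model

The network is a directed graph with $N$ nodes, each incident to at most $\Delta$ links. Link $e$ has capacity $c_e$. Under $\phi$-hop interference, two links conflict if their nearest endpoints are fewer than $\phi$ hops apart, ignoring directions. Primary interference is the case $\phi=1$. In each slot $t=0,1,\dots$, a conflict-free set of links is active, and $\mu_e(t)\in\{0,1\}$ indicates whether $e$ belongs to it. An *activation* is a pair $(e,t)$ with $\mu_e(t)=1$.

Flow $i$ has a simple route $e_{i,1},\dots,e_{i,n_i}$, a rate $\lambda_i>0$ and an integer deadline $\tau_i$. At most $k$ flows use any link. Traffic is fluid, and $\lambda_i$ units arrive at the start of every slot. Each flow has its own first-come-first-served queue at each link, and all queues are initially empty.

### B. Policy Structure

A policy chooses the active links and widths $w_{i,e}(t)\ge0$ with $\sum_i w_{i,e}(t)\le c_e$. Let $D_{i,j}(t)$ be the amount of flow $i$ sent over its $j$-th link before slot $t$, and put $D_{i,0}(t)=\lambda_i(t+1)$. For $j\ge1$ and $e=e_{i,j}$, we have $D_{i,j}(0)=0$ and

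$$D_{i,j}(t+1)=\min\{D_{i,j}(t)+\mu_e(t)w_{i,e}(t),\ D_{i,j-1}(t)\}.\tag{1}$$

The policy *supports* the flows if

$$D_{i,0}(t)-D_{i,n_i}(t)\le\lambda_i\tau_i\qquad\text{for all } i \text{ and } t.\tag{2}$$

Equivalently, data arriving in slot $t$ crosses its last link by slot $t+\tau_i-1$.

We call a general policy *shared*. It is *sliced* if its widths do not depend on $t$. Sliced policies form the class studied in [1], with the widths chosen freely. We do not require them to be cyclic or efficiently computable.

**Definition 1.** An instance is *feasible* if some shared policy supports it. For an integer $\beta\ge1$, the *price of slicing* $\alpha_\beta$ of a feasible instance is the infimum of all $\alpha\ge1$ such that some sliced policy supports the rates $\lambda_i/\alpha$ with deadlines $\beta\tau_i$.

**Lemma 1.** Increasing any of the products $\mu_e(t)w_{i,e}(t)$ does not decrease any $D_{i,j}(t)$. Multiplying the rate and all widths of flow $i$ by a constant multiplies every $D_{i,j}(t)$ by that constant.

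*Proof.* Both claims follow from (1) by induction on $t$. ∎

We also use the delay-deficit bound of Jones and Modiano.

**Lemma 2** ([1, Theorem 7]). Suppose that a cyclic sliced policy activates each link $e$ at intervals of at most $p_e$ slots, and that $w_{i,e}\ge\lambda_ip_e$ along the route of flow $i$. Then flow $i$ meets the deadline $\sum_j p_{e_{i,j}}$.

## III. Feasibility with Static Slices

Without interference, the price is $1$. Every link can always be active, and the widths $w_{i,e}=\lambda_i$ give the smallest possible delay $n_i$. With interference, we have the following guarantees.

**Theorem 1.** Every feasible instance satisfies:

1. $\alpha_1\le\min\{k,\max_i\tau_i\}$, under any interference model;
2. $\alpha_\beta\le8$ for $\beta\ge8\Delta$, under primary interference;
3. $\alpha_2\le32\Delta N$, under primary interference.

*Proof.* See Appendix A. ∎

The bound $k$ needs no optimization at all: keep the schedule of the shared policy and split every link equally. The next section shows that it is nevertheless the best possible guarantee.

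## IV. Lower Bounds for Service Guarantees

### A. Layered Networks

Fix integers $\phi\ge1$, $k\ge1$ and $W\ge2$, and write $[W]=\{1,\dots,W\}$. Put

$$M=kW^2,\qquad R=\begin{cases}kW,&\phi=1,\\ M,&\phi\ge2,\end{cases}\qquad n=(\phi+1)R.$$

The network has layers $V_0,\dots,V_n$, each a copy of $[W]$. *Hop* $j$ consists of all $W^2$ links from $V_{j-1}$ to $V_j$, each with capacity $1$. Thus $\Delta=2W$ and $N=(n+1)W$, which is $O(k)$ for fixed $W$ and $\phi$.

For $\phi=1$, at most $N/2$ links can be active together. For $\phi\ge2$, two links conflict exactly when their hop numbers differ by at most $\phi$, so at most $n/(\phi+1)$ can be active together. In both cases,

$$\sum_e\mu_e(t)\le M(1+1/n).\tag{3}$$

There are $M$ flows, indexed by $i=(g,\rho,b)\in[k]\times[W]\times[W]$. Choose a Latin square $L_{j,g}$ of order $W$ for every hop $j$ and every $g\in[k]$. Flow $i$ visits the nodes $x_{i,j}\in V_j$ given by

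$$x_{i,0}=b,\qquad x_{i,j}=L_{j,g}(\rho,x_{i,j-1}).$$

We call the array $x$ a *route system*. Every flow has rate $\lambda=1/n$ and deadline $\tau=2n$.

**Lemma 3.** There are at least $(W/8)^{Mn}$ route systems. In each of them, every link carries exactly $k$ flows, and a shared policy supports rate $\lambda$ with deadline $\tau$.

*Proof.* The rows of a Latin square are permutations, so the $W$ flows with a given $(g,\rho)$ occupy distinct nodes in every layer. The columns are also permutations, so each link carries exactly one flow for each $g$.

The routes determine all $kn$ squares. The number of Latin squares of order $W$ is at least $(W!)^{2W}/W^{W^2}$ [13, Ch. 17]. Since $W!\ge W^W\exp(-W)$, this is at least $(W/8)^{W^2}$, which gives the count.

For the policy, divide the flows into groups numbered $0,\dots,R-1$. If $\phi=1$, a group consists of the flows with a given $(g,\rho)$. Otherwise it is a single flow. In every slot $t\equiv(\phi+1)q+j\pmod n$, activate the links of group $q$ at hop $j$, and give each link entirely to its flow in that group.

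In any slot the active hops are $\phi+1$ apart, and each serves one group, so there are no conflicts. Every $n$ slots, each flow releases a batch of size at most $n\lambda=1$. The batch crosses the network in $n$ consecutive slots, so the deadline $2n$ is met. ∎

This policy forwards each batch as the ordered round-robin policy of [1] does. It is fixed in advance, and the service offered to a flow does not depend on the traffic of any other flow. It therefore isolates flows just as slicing does.

### B. Probes and Timetables

To analyze an arbitrary sliced policy, we follow a few points of the fluid. Fix a spacing $u>0$. *Probe* $a$ of flow $i$ is the point at position $au$ in its data. It crosses hop $j$ in slot

$$t_{i,a,j}=\min\{t:D_{i,j}(t+1)\ge au\},$$

and link $e_{i,j}$ is active in that slot. We abbreviate $w_{i,e_{i,j}}$ to $w_{i,j}$.

**Lemma 4.** Suppose that a sliced policy supports rate $\lambda'$ with deadline $\tau'$ on routes of $n$ hops. Let $m$ and $H$ be positive integers with $mu\le\lambda'H$. Then every probe $a\le m$ satisfies

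$$0\le t_{i,a,1}<\dots<t_{i,a,n}<H+\tau',\qquad t_{i,a,n}-t_{i,a,1}<\tau'.\tag{4}$$

Moreover, for $a<a'\le m$,

$$(t_{i,a',j}-t_{i,a,j}+1)\,w_{i,j}>(a'-a)u.\tag{5}$$

*Proof.* The probe arrives in some slot $t_0<H$. It crosses its first link no earlier than $t_0$ and its last link by $t_0+\tau'-1$. By (1), it crosses at most one link per slot. This proves (4).

For (5), note that $D_{i,j}(t_{i,a,j})<au$ and $D_{i,j}(t_{i,a',j}+1)\ge a'u$, and that $D_{i,j}$ grows by at most $w_{i,j}$ per slot. ∎

Two probes that leave the same node in the same slot must go to the same node. If this happens often, the crossing times reveal much of the route system. We now make this precise.

**Definition 2.** A *timetable* assigns a possibly empty set of slots $S_{i,j}$ to every flow $i$ and hop $j$. Given also a route system $x$, let $G_j$ be the graph on the $M$ flows in which distinct flows $i,i'$ are adjacent when

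$$x_{i,j-1}=x_{i',j-1}\quad\text{and}\quad S_{i,j}\cap S_{i',j}\ne\varnothing.$$

Let $\kappa_j$ be the number of components of $G_j$. The route system is *consistent* with the timetable if, for every $j$, flows adjacent in $G_j$ satisfy $x_{i,j}=x_{i',j}$.

Since $\phi\ge1$, a node has at most one active link per slot. A route system is therefore consistent with any timetable made of crossing times of its own probes.

**Lemma 5.** For a fixed timetable and any $K$, at most $W^K$ consistent route systems satisfy $\sum_j\kappa_j\le K$.

*Proof.* Generate a random array layer by layer, starting from the prescribed values $x_{i,0}$. Layer $j-1$ determines $G_j$. Give each component of $G_j$ an independent uniform label in $[W]$, and let $x_{i,j}$ be the label of the component containing $i$.

A consistent route system is generated with probability $W^{-\sum_j\kappa_j}$, which is at least $W^{-K}$ for those being counted. These probabilities sum to at most one. ∎

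### C. The Exact Price

Deadlines limit the number of possible timetables, at a rate per flow and hop that does not depend on $W$. For large $W$, most route systems therefore allow almost no activation to be used by probes of two flows.

**Theorem 2.** For every integer $\beta\ge1$ and every $\epsilon\in(0,1]$, there is a $W$ with the following property. For all $\phi\ge1$ and $k\ge1$, some route system admits no sliced policy that supports a common rate $\lambda'\ge(1+\epsilon)\lambda/k$ with deadline $\beta\tau$.

*Proof.* Set

$$h=\lceil10/\epsilon\rceil,\qquad m=2\beta h(h+10),\qquad u=\frac1{hk}.$$

Let $H=h\beta\tau$ and $T=H+\beta\tau=2(h+1)\beta n$. Choose $W$, depending only on $\beta$ and $\epsilon$, so that

$$W^{1/(2h)}>8\,\big(6(h+1)\beta\big)^m.\tag{6}$$

In particular, $n\ge W\ge h\ge10$.

*Choosing the routes.* Consider the timetables obtained by giving each flow $m$ increasing sequences of $n$ slots in $[0,T)$, and letting $S_{i,j}$ be the set of their $j$-th entries. Using $\binom ab\le(3a/b)^b$, their number is at most

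$$\binom Tn^{Mm}\le\big(6(h+1)\beta\big)^{Mmn}.$$

Call a route system *exceptional* if it is consistent with one of these timetables and has $\sum_j\kappa_j\le(1-\frac1{2h})Mn$ for that timetable. By Lemma 5 and (6), the number of exceptional systems is at most

$$\big(6(h+1)\beta\big)^{Mmn}\,W^{(1-\frac1{2h})Mn}<(W/8)^{Mn}.$$

By Lemma 3, some route system is not exceptional. Fix it.

*Most probes travel apart from other flows.* Suppose that a sliced policy supports $\lambda'\ge(1+\epsilon)\lambda/k$ with deadline $\beta\tau$. Then

$$\lambda'H\ge\frac{2\beta(h+10)}k=mu.$$

By (4), the first $m$ probes of every flow form one of the timetables above. The routes are consistent with it, so $\sum_j\kappa_j>(1-\frac1{2h})Mn$.

Let $I$ be the set of pairs $(i,j)$ such that $i$ is isolated in $G_j$. Every other component has at least two vertices, so $\sum_j\kappa_j\le(Mn+|I|)/2$. Hence

$$|I|\ge(1-1/h)Mn.$$

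*Counting activations.* By (5), one slot carries at most $1+w_{i,j}/u$ probes of flow $i$ over hop $j$. The pair $(i,j)$ therefore uses at least $mu/(u+w_{i,j})$ activations. Distinct pairs in $I$ use disjoint sets of activations, because a common activation would make their flows adjacent.

There are $nW^2=Mn/k$ links, each of capacity one, so

$$\sum_{i,j}(u+w_{i,j})\le\frac{Mn}k\Big(1+\frac1h\Big).$$

By the Cauchy–Schwarz inequality, the number of activations in $[0,T)$ is at least

$$\sum_{(i,j)\in I}\frac{mu}{u+w_{i,j}}\ \ge\ \frac{mu\,|I|^2}{\sum_{i,j}(u+w_{i,j})}\ \ge\ 2\beta Mn\,\frac{(h+10)(h-1)^2}{h(h+1)}.$$

By (3) and $n\ge h$, it is at most $TM(1+1/h)=2\beta Mn(h+1)^2/h$. Therefore $(h+10)(h-1)^2\le(h+1)^3$, that is, $5h^2-22h+9\le0$. This is false for $h\ge10$. ∎

**Corollary 1.** Fix $\phi\ge1$, $\beta\ge1$ and $k\ge1$. The supremum of $\alpha_\beta$ over feasible instances with at most $k$ flows per link is exactly $k$.

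*Proof.* Theorem 1 gives $\alpha_\beta\le k$. Lemma 3 and Theorem 2 give feasible instances with $\alpha_\beta\ge k/(1+\epsilon)$ for every $\epsilon\in(0,1]$. ∎

A natural compromise is to let each link store a few slice profiles and switch among them. On these instances, the gain is at most proportional to the number of profiles.

**Corollary 2.** In the instance of Theorem 2, suppose that each link may choose in every slot among $r$ fixed width vectors. Any common rate supported with deadline $\beta\tau$ is less than $(1+\epsilon)r\lambda/k$. If $r$ divides $k$, then rate $r\lambda/k$ can be supported with deadline $\tau$.

*Proof.* Suppose that rate $\lambda'$ is supported. Let $\bar w_{i,e}$ be the largest width of flow $i$ in a profile of link $e$, so that $\sum_i\bar w_{i,e}\le r$. By Lemma 1, the static widths $\bar w_{i,e}/r$ support rate $\lambda'/r$ under the same schedule. Theorem 2 gives the bound.

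For the second claim, divide the flows on each link into $r$ equal classes. Let each profile split the link equally within one class. Run the schedule of Lemma 3, always choosing the profile that contains the flow being served, and apply Lemma 1. ∎

For fixed $\beta$ and $\phi$, recovering a constant fraction of the throughput can thus require $\Omega(N)$ profiles per link.

## V. Primary Interference

### A. Relaxed Deadlines

The degree in Theorem 2 is exponential in $\beta$, while Theorem 1 gives a constant price only when $\beta\ge8\Delta$. We now close this gap up to a constant factor.

The exponential arises from recording every crossing time of all $m$ probes. To avoid it, we cut the routes into segments and record in full only one probe per flow and segment. These probes are selected to lie in a small common set of slots.

**Theorem 3.** Let $\phi=1$, let $W\ge2000\beta$, and let $k$ be a multiple of $W^2$. Some route system admits no sliced policy that supports a common rate $\lambda'\ge48W^5\lambda/k$ with deadline $\beta\tau$. In particular, its price satisfies $\alpha_\beta\ge k/(48W^5)$.

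*Proof.* See Appendix B. ∎

**Corollary 3.** Fix integers $\beta\ge2$ and $\Delta$. Under primary interference, the worst-case price over networks with at most $N$ nodes and degree at most $\Delta$ is at most $8$ if $\beta\ge8\Delta$, and is $\Theta(N)$ if $\beta\le\Delta/4000$. The implied constants depend on $\Delta$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bound, take $W=2000\beta$. The layered network has at most $3kW^2$ nodes, so for large $N$ we may apply Theorem 3 with the largest multiple $k$ of $W^2$ satisfying $3kW^2\le N$. ∎

Theorem 3 also shows how far the delay bound of [1] can be improved. In the layered network, activate the link from $x$ to $y$ at hop $j$ in the slots $t\equiv2(y-x)+j\pmod{2W}$, and give every flow width $1/k=2W\lambda$. This is a regular schedule with resource-minimizing slices, in the terminology of [1]. By Lemma 2, it supports the full rate $\lambda$ with deadline $2Wn=W\tau$.

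Now let $W\ge2000$ and apply Theorem 3 with $\beta=\lfloor W/2000\rfloor$. Any sliced policy that keeps even a fraction $48W^5/k$ of the rate has delay greater than $W\tau/4000$, and this fraction tends to zero as $k$ grows. On these instances, no sliced policy improves on the regular schedule by more than a constant factor without losing almost all of its throughput. The shared policy meets a deadline $W=\Delta/2$ times smaller at full rate.

### B. Unique Routes

The routes used so far are shortest paths, but the layered network offers many alternatives. Joint routing and scheduling is proposed as future work in [1], so it is natural to ask whether better routes always remove the loss. The next result, which is an explicit construction, shows that they do not.

**Theorem 4.** For every $k\ge2$, there is a feasible instance under primary interference with $k$ flows per link and $N\le3k^{16}$ nodes, in which each route is the only directed path between its endpoints, and

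$$\alpha_\beta\ge\frac{k}{144\beta}\qquad\text{for every }\beta\ge1.$$

*Proof.* See Appendix C. ∎

### C. Discussion

The lower bounds hold for every choice of widths and every schedule. They apply to the algorithms of [1] and [2], and to any future algorithm that returns static slices. They use unit capacities and identical service requirements, so the loss is not caused by a mixture of traffic classes.

These are worst-case results with large constants. Theorem 2 uses degree $\exp\big(O(\beta\epsilon^{-3}\log(2\beta/\epsilon))\big)$, and the routes in Theorems 2 and 3 are obtained by counting. We make no claim about the size of the loss in a typical deployment. The bounds also do not cover slices that may borrow unused capacity from one another.

## VI. Conclusion

We determined the worst-case price of static slicing under hard deadlines and $\phi$-hop interference. For every fixed $\phi\ge1$, it equals the number of flows per link, even after any constant relaxation of the deadlines. Under primary interference it can grow linearly with the size of a bounded-degree network, unless deadlines are relaxed in proportion to the degree. In all of our examples, assigning whole slots to flows removes the loss and preserves isolation. Open questions include the price of slices with borrowing, and the price under primary interference with unbounded degree, which for fixed $\beta\ge2$ lies between $\Omega(N)$ and $O(N^2)$.

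## Appendix

### A. Proof of Theorem 1

Fix a supporting shared policy, and let $\Lambda_e$ be the total rate of the flows using link $e$. By (2), link $e$ carries at least $\Lambda_et-O(1)$ units in the first $t$ slots. Hence $\Lambda_e\le c_e$. Under primary interference, every node $v$ also satisfies $\sum_{e\ni v}\Lambda_e/c_e\le1$.

*Part 1.* By (2), the amount of flow $i$ sent over $e$ in one slot is at most $\min\{c_e,\lambda_i\tau_i\}$. Replacing each $w_{i,e}(t)$ by the amount actually sent leaves the solution of (1) unchanged.

Let $\alpha=\min\{k,\max_i\tau_i\}$. By Lemma 1, the same schedule with the static widths

$$w_{i,e}=\min\{c_e,\lambda_i\tau_i\}/\alpha$$

supports the rates $\lambda_i/\alpha$ with deadlines $\tau_i$. On link $e$, these widths sum to at most $\min\{kc_e,\Lambda_e\max_i\tau_i\}/\alpha\le c_e$.

*Part 2.* Put $y_e=\Lambda_e/c_e+1/\Delta$, and let $p_e$ be the power of two in $[4/y_e,8/y_e)$. At every node, $\sum_{e\ni v}y_e\le2$, so $\sum_{e\ni v}1/p_e\le1/2$.

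Process the links in nondecreasing order of $p_e$, assigning each a residue modulo $p_e$ in which it is active. An earlier conflicting link $f$ excludes $p_e/p_f$ residues. Summing over the two endpoints of $e$, at most $2p_e(1/2-1/p_e)<p_e$ residues are excluded, so one is available.

Set $w_{i,e}=\lambda_ip_e/8$. These widths sum to at most $\Lambda_e/y_e\le c_e$. By Lemma 2 and $p_e<8\Delta$, the rates $\lambda_i/8$ are supported with deadlines $8\Delta n_i$. Feasibility implies $n_i\le\tau_i$, which proves the claim.

*Part 3.* Call flow $i$ *tight* if $\tau_i<8\Delta n_i$. Tight deadlines are below $8\Delta N$. By Part 1 and Lemma 1, a sliced policy supports the tight flows at rates $\lambda_i/(8\Delta N)$ with deadlines $\tau_i$. By the proof of Part 2 and Lemma 1, a second sliced policy does the same for the remaining flows.

Halve all widths, so that both sets of slices fit together. Each policy now supports $\lambda_i/(16\Delta N)$ units per step. Run the steps of the first policy in even slots and those of the second in odd slots. Activations belonging to the other policy can only help a flow, by Lemma 1.

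At rate $\lambda_i/(32\Delta N)$, flow $i$ receives the supported amount per step of its own policy, after padding the first step with dummy data if necessary. Its data waits at most one slot for the next step. It is then delivered within $\tau_i$ steps, which span $2\tau_i-1$ slots. The deadline $2\tau_i$ is therefore met. ∎

### B. Proof of Theorem 3

Here $n=2kW$. Set

$$\ell=W^3,\quad m=W^2,\quad s=8\beta\ell,\quad u=\frac{12s}k,\quad H=\beta\tau,\quad T=4\beta n.$$

Divide the hops into $n/\ell$ *segments* of $\ell$ consecutive hops. Divide $[0,T)$ into $B=T/s=k/W^2$ *blocks* of $s$ consecutive slots. Both numbers are integers.

Suppose that a route system admits a sliced policy supporting $\lambda'\ge48W^5\lambda/k$ with deadline $\beta\tau$. Then $\lambda'H\ge96\beta W^5/k=mu$, so Lemma 4 applies to the first $m$ probes of each flow. We extract a timetable with a short description, and then show that too few route systems are consistent with such timetables.

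*Good pairs.* The *entry slot* of a probe in a segment is the slot in which it crosses the first hop of that segment. The probe is *fast* there if it crosses the last hop fewer than $s$ slots later, and *slow* otherwise. By (4), each probe is slow in at most $\beta\tau/s=n/(4\ell)$ segments, which is a quarter of them.

Call a pair of a flow and a segment *good* if the flow has at least $m/4$ fast probes in the segment, and its width on its first link of the segment is at most $12/k$. By Markov's inequality, at most $1/3$ of the pairs fail the first condition. Every link carries $k$ flows of total width at most one, so at most $1/12$ fail the second. At least $7/12$ of all pairs are therefore good.

For a good pair, (5) shows that the entry slots of distinct probes differ by at least $s$. Its fast probes thus enter in at least $m/4$ distinct blocks. In particular, $B\ge m/4$.

*Selecting probes.* Draw $q=\lceil8B/m\rceil\le12B/m$ blocks independently and uniformly. A good pair is *hit* if one of its fast probes enters in a drawn block. It is missed with probability at most

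$$\Big(1-\frac m{4B}\Big)^q\le\exp(-2)<\frac17.$$

Hence some draw hits at least $\frac67\cdot\frac7{12}=\frac12$ of all pairs. Fix this draw, and for each hit pair select one fast probe that enters in a drawn block.

If a probe of flow $i$ is selected in the segment containing hop $j$, let $S_{i,j}$ consist of its crossing time at that hop. Otherwise let $S_{i,j}$ be empty. The route system is consistent with this timetable, and the timetable has two properties:

- **(a)** The number $\sigma$ of nonempty sets $S_{i,j}$ is at least $Mn/2$.
- **(b)** At most $k$ distinct slots occur in it.

For (b), each slot that occurs lies in a drawn block or the block after it. There are at most $2sq\le24T/m=192\beta k/W\le k$ such slots.

*Counting timetables.* The timetable is determined by three choices.

1. The entry slots of all probes in all segments. The number of possibilities is at most
$$\binom T{n/\ell}^{Mm}\le(12\beta\ell)^{Mmn/\ell}\le W^{4Mn/W}.$$
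2. For each pair, the index of the selected probe, or the fact that there is none. There are at most $(m+1)^{Mn/\ell}\le W^{Mn/W}$ possibilities. This choice fixes $\sigma$.
3. For each selected probe, its other $\ell-1$ crossing times in the segment. Each probe has at most $\binom{s-1}{\ell-1}\le\binom s\ell\le(24\beta)^\ell$ possibilities, giving at most $(24\beta)^\sigma$ in total.

*Counting route systems.* Fix such a timetable satisfying (a) and (b), and any consistent route system. At hop $j$, flows with the same tail node and the same recorded slot are adjacent. By (b), the flows with a recorded slot form at most $kW=M/W$ components. Hence

$$\sum_j\kappa_j\le Mn-\sigma+Mn/W.$$

Apply Lemma 5 and sum over the three choices. Using (a) and $24\beta<W$, the number of route systems that admit the supposed policy is at most

$$\Big(W^{6/W}\cdot\sqrt{24\beta/W}\cdot W\Big)^{Mn}.$$

For $W\ge2000\beta$, we have $W^{6/W}<1.03$ and $\sqrt{24\beta/W}<0.11$. The count is therefore less than $(W/8)^{Mn}$. By Lemma 3, some route system admits no such policy. ∎

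### C. Proof of Theorem 4

*Construction.* Let $n=2k^2$ and $\Gamma=\mathbb Z_{k^3}\times\mathbb Z_{k^4}$. Define the *directions* $d_b=(b,b^2)\in\Gamma$ for $0\le b<k$. The nodes are the triples $(j,x,y)$ with $0\le j\le n$ and $x,y\in\Gamma$, so $N=(n+1)k^{14}\le3k^{16}$.

For each $b$, there is a unit-capacity link from $(j-1,x,y)$ to $(j,x+d_b,y)$ if $j$ is odd, and to $(j,x,y+d_b)$ if $j$ is even. For each node in layer $0$ and each pair $(b,b')$, one flow starts at that node and uses $d_b$ on odd hops and $d_{b'}$ on even hops.

There are $M=k^2|\Gamma|^2$ flows, each with rate $\lambda=1/n$ and deadline $\tau=2n$. Every link carries $k$ flows, and any two consecutive links belong to exactly one flow.

*The routes are unique.* Consider a directed path with the same endpoints as a flow of type $(b,b')$. Let $b_1,\dots,b_{k^2}$ index its directions on odd hops. The sums involved are smaller than the moduli, so $\sum_zb_z=k^2b$ and $\sum_zb_z^2=k^2b^2$ hold over the integers. Hence $\sum_z(b_z-b)^2=0$. The even hops are handled in the same way, so the path is the route of the flow.

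*The instance is feasible.* Flows of the same type have node-disjoint routes. The types thus form $R=k^2$ groups with $n=2R$, and the shared policy from the proof of Lemma 3 supports the instance.

*The lower bound.* Suppose that a sliced policy supports $\lambda'\ge144\beta\lambda/k$ with deadline $\beta\tau$. Apply Lemma 4 with $u=4/k$, $m=72\beta^2$ and $H=\beta\tau$, noting that $\lambda'H\ge288\beta^2/k=mu$.

Call a triple $(i,a,j)$ with $a\le m$ and $j<n$ *good* if

$$w_{i,j}\le4/k\quad\text{and}\quad t_{i,a,j+1}-t_{i,a,j}<4\beta.$$

The $n-1$ gaps of a probe sum to less than $2\beta n$, so at least $n/2$ of them are below $4\beta$. At most a quarter of the pairs $(i,j)$ have width above $4/k$. There are therefore at least $Mmn/4=18\beta^2Mn$ good triples.

Now fix an activation $(e,t)$, and consider the good triples whose crossing at hop $j$ uses it. The next crossing occurs in one of $4\beta-1$ slots. In each of these slots, at most one link leaving the head of $e$ is active, and that link together with $e$ determines the flow. Since $w_{i,j}\le u$, inequality (5) shows that the flow and the slot $t$ determine the probe. Each activation thus accounts for fewer than $4\beta$ good triples.

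All crossings occur in the first $4\beta n$ slots. Each slot has at most $N/2=M(1+1/n)\le9M/8$ active links. The number of good triples is therefore less than

$$4\beta\cdot4\beta n\cdot\frac{9M}8=18\beta^2Mn,$$

which is a contradiction. ∎
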